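# The Most Super-Robust Exponent of $L^p$ Estimation is $p=1/2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** An estimator is super robust if it remains reliable when most observations are outliers. Gao showed that $L^p$ estimation with $p<1$ can be super robust, with bounds that improve as $p$ decreases [1].

This paper asks which fixed exponent needs the fewest good observations when the errors are random, symmetric and unimodal. The answer is $p=1/2$. With $k$ parameters and $N$ observations, $L^{1/2}$ needs order $k^{3/4}N^{1/4}\ln^{3/4}(N/k)$ good observations, whatever the scales of the other errors. Every other exponent, larger or smaller, needs more by a power of $N/k$. For Gaussian inputs and identically distributed noise, the threshold is found with its exact constant for every $p<1$.

When the good observations are only approximate, $L^{1/2}$ has nearly minimax error, and a simple descent attains the same bound in nearly linear time. This improves the best known guarantee for heteroskedastic regression in the number of good observations, the error and the running time.

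## 1. Parameter Estimation Problem

We observe $N$ inputs $I_i\in\mathbb R^k$ and real outputs

$$O_i=a_b\cdot I_i+e_i ,$$

where $a_b$ is the ideal parameter. For a fixed $0<p<1$, an $L^p$ estimate is a global minimizer of

$$D(a)=\sum_{i=1}^N|O_i-a\cdot I_i|^p .\tag{1}$$

Scaling is the case $k=1$, and translation of the line reduces to $k=1$, $I_i=1$. Affine functions are obtained by making one coordinate of $I_i$ constant.

All inputs and errors are independent. Writing $\|X\|_j=(E|X|^j)^{1/j}$, we assume

$$E\,I_iI_i^{T}=\mathrm{Id},\qquad \|v\cdot I_i\|_j\le K\sqrt j\,|v|\quad(v\in\mathbb R^k,\ j\ge1).\tag{2}$$

Each error is symmetric and unimodal. By Khinchine's theorem, this means $e_i=R_iU_i$, with $U_i$ uniform on $[-1,1]$ and $R_i\ge0$ independent of $U_i$. The laws of the $R_i$ are unknown, may all differ, and need no moments.

We use the following terms, the last two after [1].

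**Good observation** One with $P(|e_i|\le s)\ge1/2$, where $s\ge0$ is unknown. It is *perfect* if $e_i=0$. There are $n$ good observations, and the other $M=N-n$ are *noise observations*.

**Super robustness** The estimation error stays bounded however large the noise is, although $M>n$.

**Strict super robustness** When the good observations are perfect, $a_b$ is the only minimizer of $D$, although $M>n$. We then call the estimator *exact*.

For translation with equally spaced noise distances and arbitrary directions, [1] gives the sufficient condition $n>pM+2$. This suggests taking $p$ as small as possible. We show that random noise leads to a different answer. For $0<\delta\le1$, put

$$\tau=\begin{cases}\delta^{1/(3-2p)}&p<1/2,\\ \sqrt{\delta\ln(e/\delta)}&p=1/2,\\ \sqrt\delta&p>1/2,\end{cases}\qquad\qquad \psi=\psi_p(\delta)=\tau^{2-p}.\tag{3}$$

The required fraction of good observations has order $\psi_p(k/N)$. Sections 3 and 4 prove sufficiency, and Sections 5 and 6 prove necessity. The power of $\delta$ in $\psi_p$ rises from $2/3$ to $3/4$ as $p$ goes from $0$ to $1/2$, and then falls to $1/2$.

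For errors of worst-case size, recovery can only improve as $p$ decreases [2], and thresholds for Gaussian inputs are in [3]. The replica analysis of penalized $L^p$ recovery in [4] finds the same noiseless transition for all $p<1$. In fixed dimension with identically distributed errors, the change in the convergence rate of $L^p$ estimators at $p=1/2$ is known [5], and $\tau$ is that rate.

Our model is a version of the subset-of-signals model [6], solved for location up to logarithms in [7]. The closest work is by Compton and Schramm [8], who reach $n\approx k^{3/4}N^{1/4}$ with a multiscale descent designed for this purpose. They give a nearly matching minimax lower bound, show that convex M-estimators need order $\sqrt{kN}$ good observations, and give evidence of computational hardness below $k^{3/4}N^{1/4}$.

Table 1 compares the guarantees when the good errors have variance at most 1 and $|a_b|\le t_0$. The failure probability is $\eta$, and we write $\ell=\ln(Nkt_0/\eta)$ and $q=k+\ln(1/\eta)$.

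| | good observations | error | time |
|---|---|---|---|
| [8, Theorem 1.5] | $k^{3/4}N^{1/4}\ell^5$ | $k^{1/2}(N/n^4)^{1/6}\ell^5$ | $N^2k\ell^2$ |
| Theorem 2, $p=1/2$ | $(q\ln\frac{eN}q)^{3/4}N^{1/4}$ | $(q\ln\frac{eN}q)^{1/2}(N/n^4)^{1/6}$ | $Nk\ln(Nt_0)$ |

**Table 1**. Guarantees up to constant factors

Below, $c$ and $C$ are positive constants depending only on $p$, $K$ and any displayed subscript. We use standard inequalities for random processes from [9, 10].

## 2. Uniform Control of the Noise

This section bounds the random part of $D$, and of a smoothed gradient of $D$, at all scales at once. Let

$$h(y,x)=|y-x|^p-|y|^p,\qquad \phi(x)=x\max(1,|x|)^{p-2},$$

$$\omega(y)=\min(1,|y|^{p-1}),\qquad \omega_0(y)=\min(|y|^{p/2},|y|^{p-1}).$$

### 2.1 One scale

For $x\in\mathbb R^2$, let $\Gamma(y,x)$ denote either $h(y,x_1)$ or $x_2\phi(x_1-y)$. In both cases $\Gamma(y,0)=0$. Put

$$\Gamma^\circ(y,x)=\Gamma(y,x)-\Gamma(0,x)\mathbf 1\{|y|\le1\}.$$

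With $J=1+|x|+|x'|$ and $\Delta=|x-x'|^{p/2}J^{2-p/2}$, we claim that

$$|\Gamma(y,x)-\Gamma(y,x')|\le C\omega(y)\Delta,\qquad |\Gamma^\circ(y,x)-\Gamma^\circ(y,x')|\le C\omega_0(y)\Delta.\tag{4}$$

The function $|\cdot|^p$ is subadditive, and $\phi$ is 1-Lipschitz and bounded by 1. So the first difference is always at most $C|x-x'|^pJ$. This is enough when $|y|\le2J$, since then $\omega(y)\ge(2J)^{p-1}$. When $|y|>2J$, the gradient of $\Gamma(y,\cdot)$ between $x$ and $x'$ is at most $CJ|y|^{p-1}$, which is again enough.

For $|y|>1$, the second inequality is the same as the first. For $|y|\le1$, we also have $|\Gamma^\circ|\le2|y|^pJ$ at both points. The second difference is thus at most $CJ\min(|y|^p,|x-x'|^p)$, which proves (4).

We will substitute $x=(u\cdot I_i,v\cdot I_i)$, with $\theta=(u,v)$ in a ball of fixed radius in $\mathbb R^{2k}$. Hölder's inequality and (2) then give $\|\Delta\|_j\le Cj|\theta-\theta'|^{p/2}$.

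Suppose that $X_i(\theta)$ are independent, symmetric, continuous processes on this ball, with

$$\|X_i(\theta)-X_i(\theta')\|_j\le j\,b_i|\theta-\theta'|^{p/2}\qquad(j\ge1).$$

For $q\ge\max(k,2)$ and $0<\varepsilon\le2$, chaining gives

$$\Big\|\sup_{|\theta-\theta'|\le\varepsilon}\Big|\sum_i\big(X_i(\theta)-X_i(\theta')\big)\Big|\Big\|_q\le C\varepsilon^{p/4}\big(\sqrt q\,|b|_2+q|b|_\infty\big),\tag{5}$$

where $C$ may also depend on the radius. Indeed, Bernstein's inequality bounds the $j$-norm of an increment of the sum by $C(\sqrt j|b|_2+j|b|_\infty)|\theta-\theta'|^{p/2}$. There are at most $e^{Ck(l+1)}$ links between nets of mesh $2^{-l}$ and $2^{-l-1}$. Taking $j=q(l+1)$ bounds the $q$-norm of the largest link by $C(l+1)2^{-lp/2}(\sqrt q|b|_2+q|b|_\infty)$. Summing over the levels with $2^{-l}\le2\varepsilon$ gives (5).

### 2.2 All smaller scales

Write $\Gamma_i=\Gamma\big(e_i/t,(u\cdot I_i,v\cdot I_i)\big)$, and define

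$$Z_t=\sup_{|u|,|v|\le1}\Big|\sum_i(\Gamma_i-E\Gamma_i)\Big|,\qquad V(t)=\frac1N\sum_iE\,\omega(e_i/t)^2 .$$

For $t_l=\alpha^lT$, with $0<\alpha<1$ and $T>0$, we show that

$$\Big\|\sup_{l\ge0}Z_{t_l}\Big\|_q\le C_\alpha\Big(\sqrt{qNV(T)}+q\Big).\tag{6}$$

By symmetrization, we may replace $\Gamma_i-E\Gamma_i$ with $\epsilon_i\Gamma_i$, where the $\epsilon_i$ are independent random signs. Condition on the errors, put $\Omega=\sum_i\omega(e_i/T)^2$, and split $\Gamma$ into $\Gamma-\Gamma^\circ$ and $\Gamma^\circ$.

The first part gives sums of $\epsilon_i\Gamma(0,\cdot)$ over $\{i:|e_i|\le t_l\}$. When the observations are sorted by $|e_i|$, these are partial sums of one series with at most $\Omega$ terms. Lévy's maximal inequality and (5) bound their supremum in $q$-norm by $C(\sqrt{q\Omega}+q)$.

For the second part, apply (5) at each scale with the weights $b_{l,i}=\omega_0(e_i/t_l)\le1$. Summing geometric series gives $\sum_{l,i}b_{l,i}^2\le C_\alpha\Omega$. Since $q\ge2$, the supremum over $l$ has $q$-norm at most

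$$C\Big(\sum_l\big(\sqrt q\,|b_l|_2+q|b_l|_\infty\big)^q\Big)^{1/q}\le C_\alpha\big(\sqrt{q\Omega}+q\,\Omega^{1/q}\big)\le C_\alpha\big(\sqrt{q\Omega}+q\big).$$

The last step uses $\Omega^{1/q}\le2\max(1,\sqrt{\Omega/q})$.

Finally, $\Omega$ is a sum of independent variables in $[0,1]$ and has mean $NV(T)$. Hence $Ee^\Omega\le e^{2NV(T)}$ and $\|\Omega\|_{q/2}\le C(NV(T)+q)$. This proves (6).

### 2.3 Arbitrary noise scales

Put $\rho_i(t)=\min(1,t/R_i)$, which is 1 when $R_i=0$. Define the nondecreasing functions

$$r(t)=\Big(\frac1N\sum_iE\rho_i(t)^{2-p}\Big)^{1/(2-p)},\qquad \nu(x)=\int_0^1\min\{1,(x/z)^{2-2p}\}\,dz .$$

Then $E[\omega(e_i/t)^2\mid R_i]=\nu(\rho_i(t))$. The function $x\mapsto\nu(x^{1/(2-p)})$ is an integral of minima of concave functions, so it is concave. Jensen's inequality gives

$$V(t)\le\nu(r(t)).\tag{7}$$

For $x\le1$,

$$\nu(x)=x+x^{2-2p}\int_x^1z^{2p-2}\,dz .$$

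This has order $x$, $x\ln(e/x)$ or $x^{2-2p}$, according as $p<1/2$, $p=1/2$ or $p>1/2$. The special role of $p=1/2$ comes from this integral. From (3) and the definition of $\nu$,

$$\delta\,\nu(\tau)\le C\psi^2,\qquad \delta\le\psi,\qquad \nu(\lambda x)\le\lambda^{2-2p}\nu(x)\quad(\lambda\ge1).\tag{8}$$

Now let $\max(k,2)\le q\le N$, $\delta=q/N$ and $W=N\psi$. Let $t_l=\alpha^lt_0$ for $l\in\mathbb Z$. For $\lambda\ge1$, (6)–(8) and monotone convergence give

$$\Big\|\sup_{l:\ r(t_l)\le2\lambda\tau}Z_{t_l}\Big\|_q\le C_\alpha\lambda^{1-p}W .$$

Suppose that $Z_{t_l}>\varepsilon Nr(t_l)^{2-p}$ for some $l$ with $\lambda\tau\le r(t_l)\le2\lambda\tau$. Then this supremum exceeds $\varepsilon\lambda^{2-p}W$, which has probability at most $(C_\alpha/(\varepsilon\lambda))^q$. Summing over $\lambda=L,2L,4L,\dots$ proves the following.

**Lemma 1.** *For $\varepsilon>0$ there is $L=L(p,K,\alpha,\varepsilon)$ such that, with probability at least $1-e^{-q}$,*

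$$Z_{t_l}\le\varepsilon N\,r(t_l)^{2-p}\quad\text{for every }l\text{ with }r(t_l)\ge L\tau .$$

## 3. Super Robustness on Affine Transform

Every $a\ne a_b$ can be written as $a_b+tu$, where $t$ is an integer power of 2 and $1/2<|u|\le1$. Then

$$D(a)-D(a_b)=t^p\sum_ih(e_i/t,u\cdot I_i).\tag{9}$$

To bound the mean, let $\Phi(x)=E\,h(U_1,x)$. This function is even, and

$$\Phi'(x)=\tfrac12\big(|1+x|^p-|1-x|^p\big)>0\qquad(x>0).$$

Also $\Phi(x)\sim px^2/2$ at zero and $\Phi(x)\sim|x|^p$ at infinity. So $\Phi(x)$ is comparable to $\min(x^2,|x|^p)$, and

$$E[h(e_i/t,x)\mid R_i]=(R_i/t)^p\,\Phi(tx/R_i)\ge c\,\rho_i(t)^{2-p}\min(x^2,|x|^p).\tag{10}$$

When $R_i=0$, the left side is $|x|^p$ and the bound still holds. By (2) and the Paley–Zygmund inequality,

$$E\min(|u\cdot I_i|^2,|u\cdot I_i|^p)\ge c\qquad(|u|\ge1/2).\tag{11}$$

Thus the sum in (9) has mean at least $c_1Nr(t)^{2-p}$. Apply Lemma 1 with $\Gamma=h$, $\alpha=1/2$ and $\varepsilon=c_1/2$. With probability at least $1-e^{-q}$,

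$$D(a)>D(a_b)\quad\text{for all }a\ne a_b\text{ with }r(|a-a_b|)\ge L\tau .\tag{12}$$

It remains to use the good observations. The function $E\rho_i(t)=P(|e_i|\le t)$ is concave and nondecreasing in $t$. For a good observation it is therefore at least $\frac12\min(1,t/s)$, where the minimum is 1 if $s=0$. By Jensen's inequality,

$$r(t)\ge\tfrac12(n/N)^{1/(2-p)}\min(1,t/s).$$

Hence, if $n\ge(2L)^{2-p}W$,

$$r(t)\ge L\tau\quad\text{for all positive }t\ge t_*:=2Ls\,(W/n)^{1/(2-p)}.\tag{13}$$

Together, (12) and (13) prove super robustness.

**Theorem 1.** *Let $\max(k,2)\le q\le N$ and $W=N\psi_p(q/N)$. If $n\ge CW$, then with probability at least $1-e^{-q}$ every minimizer $\hat a$ of (1) satisfies*

$$|\hat a-a_b|\le Cs\,(W/n)^{1/(2-p)} .$$

*In particular, the estimator is exact when the good observations are perfect. For $p=1/2$, the condition and the bound are*

$$n\ge CN^{1/4}\Big(q\ln\frac{eN}q\Big)^{3/4},\qquad |\hat a-a_b|\le Cs\sqrt{q\ln\frac{eN}q}\,\Big(\frac N{n^4}\Big)^{1/6}.$$

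The estimator uses no knowledge of $s$, $n$, $K$ or the size of $a_b$.

## 4. Super Robustness by Descent

Although $D$ is not convex, the same guarantee can be reached quickly. Replace $|x|^p$ on $[-t,t]$ by the parabola tangent to it at $\pm t$. The gradient of $D$ becomes a positive multiple of

$$g_t(a)=\sum_i\phi\Big(\frac{a\cdot I_i-O_i}t\Big)I_i .$$

Start from $a_0=0$ and a known positive bound $t_0\ge|a_b|$, and iterate

$$a_{l+1}=a_l-\gamma\,t_l\,\frac{g_{t_l}(a_l)}{|g_{t_l}(a_l)|},\qquad t_{l+1}=\sqrt{1-\gamma^2}\;t_l .\tag{14}$$

No step is taken if the gradient vanishes. Decreasing the smoothing is familiar from reweighted least squares [11], and geometric step sizes from subgradient methods [12]. As in [8], we show that the direction correlates with the current error.

We first find the mean of $g_t$. Put $\bar\phi_i(x)=E[\phi(x-e_i/t)\mid R_i]$, an odd function of $x$. For $x>0$ and $z=R_i/t>0$,

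$$\bar\phi_i(x)=\frac1{2z}\int_{|x-z|}^{x+z}\phi(y)\,dy .$$

The interval has center $w=\max(x,z)$ and half-length $\min(x,z)$. On $[w,2w]$, $\phi$ is within a factor 2 of $\phi(w)$. On $(0,w]$, we have $0\le\phi(y)\le\phi(w)(y/w)^{p-1}$. So the average of $\phi$ over the interval is comparable to $\phi(w)$. It follows that $\bar\phi_i(x)/x$ is comparable to $\max(1,|x|,R_i/t)^{p-2}$, and this also holds when $R_i=0$. Thus

$$x\bar\phi_i(x)\ge c\,\rho_i(t)^{2-p}\min(x^2,|x|^p),\qquad |\bar\phi_i(x)|\le C\rho_i(t)^{2-p}|x| .$$

For $a=a_b+tu$ with $1/2\le|u|\le1$, (11) and (2) now give

$$u\cdot Eg_t(a)\ge c_2Nr(t)^{2-p},\qquad |Eg_t(a)|\le C_2Nr(t)^{2-p}.$$

Choose $\gamma=\min\{1/4,\ c_2/(2C_2+c_2)\}$. For the second choice of $\Gamma$, the variable $Z_t$ is the supremum of $|g_t-Eg_t|$ over $|a-a_b|\le t$. Apply Lemma 1 with $\alpha=\sqrt{1-\gamma^2}$ and $\varepsilon=c_2/2$, and use (13) with the resulting $L$. With probability at least $1-e^{-q}$, for every $t=t_l\ge t_*$ and all $1/2\le|u|\le1$,

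$$u\cdot g_t(a_b+tu)\ge\gamma\,|g_t(a_b+tu)|>0 .$$

Suppose that $t_l\ge t_*$ and $u=(a_l-a_b)/t_l$ has $|u|\le1$. If $|u|\ge1/2$, then

$$|a_{l+1}-a_b|^2\le t_l^2(1-2\gamma^2+\gamma^2)=t_{l+1}^2 .$$

If $|u|<1/2$, then $|a_{l+1}-a_b|\le3t_l/4\le t_{l+1}$. By induction, $|a_l-a_b|\le t_l$ up to and including the first index with $t_l<t_*$. The later steps have total length at most $\gamma t_*/(1-\alpha)\le2t_*/\gamma$. We have proved the following.

**Theorem 2.** *Let $q$ and $W$ be as in Theorem 1, and let $n\ge CW$. There is $\gamma=\gamma(p,K)>0$ such that, with probability at least $1-e^{-q}$, all iterates of (14) satisfy*

$$|a_l-a_b|\le(1-\gamma^2)^{l/2}\,t_0+Cs\,(W/n)^{1/(2-p)} .$$

*Each step takes $O(Nk)$ operations. When the good observations are perfect, the iterates converge geometrically to $a_b$.*

## 5. Strict Super Robustness on Translation

We turn to necessity. From now on the $n$ good observations are perfect. The $M$ noise errors are copies of a variable $e_1=R_1U_1$ with a fixed bounded even density $f$. We assume that $f$ is nonincreasing on $[0,\infty)$ and that $f(0)-f(x)=O(x)$ as $x\downarrow0$. Uniform and half normal noise distances $|e_i|$ are both covered. Constants may now depend on $f$.

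We reset

$$\delta=k/M\to0,\qquad W=M\psi,\qquad \sigma^2=\psi^2/\delta,\qquad H=\min(p+\tfrac12,1).$$

Then $M\sigma^2=W^2/k$ and $W/k\to\infty$. In the three cases of (3), $\sigma^2$ equals $\tau$, $(2+o(1))\tau\ln(1/\tau)$ and $\tau^{2-2p}$.

From here on, $V$, $r$ and $Z_t$ refer to the noise observations alone. For $t\le1$ we have $V(t)\le2f(0)\nu(t)+t^{2-2p}\le C\nu(t)$. So $V(\tau)\le C\sigma^2$ by (8).

We claim that, for fixed real $x,x'$,

$$\frac{E\,h(e_1/\tau,x)}{\psi}\to Ax^2,\qquad \frac{E\big(h(e_1/\tau,x)-h(e_1/\tau,x')\big)^2}{\sigma^2}\to B|x-x'|^{2H},\tag{15}$$

where

$$A=p(1-p)\int_0^\infty\frac{f(0)-f(y)}{y^{2-p}}\,dy,\qquad
B=\begin{cases}f(0)\int_{\mathbb R}(|y-1|^p-|y|^p)^2dy&p<1/2,\\ f(0)/4&p=1/2,\\ p^2E|e_1|^{2p-2}&p>1/2.\end{cases}$$

Since $f(y)=\frac12E[R_1^{-1}\mathbf 1\{R_1>|y|\}]$ almost everywhere, we have $A=\frac p2ER_1^{p-2}\in(0,\infty)$. The first limit follows from the identity in (10) by dominated convergence, using $\Phi(x)\le Cx^2$.

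The second expectation equals $\int(|y-x|^p-|y-x'|^p)^2\,\tau f(\tau y)\,dy$. For $p<1/2$, its limit follows by monotone convergence and a change of variable. For $p\ge1/2$, any bounded range $|y|\le y_0$ contributes $O(\tau)=o(\sigma^2)$. As $|y|\to\infty$, the squared difference is asymptotic to $p^2(x-x')^2|y|^{2p-2}$. Finally,

$$p^2\int_{|y|>y_0}|y|^{2p-2}\tau f(\tau y)\,dy=p^2\tau^{2-2p}\int_{|z|>y_0\tau}|z|^{2p-2}f(z)\,dz\sim B\sigma^2 .$$

This proves (15).

Now consider translation, so that $k=1$ and $I_i=1$. For fixed $x>0$,

$$\tau^{-p}\big(D(a_b+\tau x)-D(a_b)\big)=nx^p+\sum_{i=1}^Mh(e_i/\tau,x).$$

The summands are bounded by $x^p$, and $W\to\infty$. By (15) and the central limit theorem, their sum divided by $W$ tends to a normal variable with mean $Ax^2$ and variance $Bx^{2H}$. The probability that this variable is negative tends to $1/2$ as $x\to0$. Combining this with Theorem 1, applied with arbitrarily large fixed $q$, gives the order of the threshold.

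**Theorem 3.** *For translation of the line, let $M\to\infty$ and put*

$$n_p=\begin{cases}M^{(1-p)/(3-2p)}&p<1/2,\\ M^{1/4}(\ln M)^{3/4}&p=1/2,\\ M^{p/2}&p>1/2.\end{cases}$$

*If $n/n_p\to\infty$, then $L^p$ is exact with probability tending to 1. If $n/n_p\to0$, it fails with probability at least $1/2-o(1)$.*

## 6. Strict Super Robustness on Linear Transform

We keep the noise of Section 5, take standard Gaussian inputs, and let $k\to\infty$. The threshold then becomes sharp. Let $\mu_j$ be the $j$-th absolute moment of a standard normal variable.

### 6.1 The limiting Gaussian field

Let $G$ be the centered Gaussian field on the unit sphere of $\mathbb R^k$ with covariance $\xi(v\cdot v')$, where

$$\xi(x)=2^{H-1}\big(1-(1-x)^H\big).$$

Its increments satisfy $E(G(v)-G(v'))^2=|v-v'|^{2H}$. We show that

$$\frac{E\max G}{\sqrt k}\to\mathcal E_H:=\left(\frac{2^{H-1}(2-H)^{2-H}}{H(1-H)^{1-H}}\right)^{1/2},\qquad \mathcal E_1=1.\tag{16}$$

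For $H=1$ the field is linear and (16) is clear, so let $H<1$. The Taylor coefficients of $\xi$ are nonnegative and summable. Thus $G$ is a spherical spin glass, as in the physics treatment of such fields [13].

We use the following theorem of Chen and Sen [14, Theorem 1], in the form given in [15, Theorem 2.1]. *If $\xi_m$ is a polynomial with nonnegative coefficients and $\xi_m(0)=0$, the field $G_m$ with covariance $\xi_m(v\cdot v')$ satisfies*

$$\frac{E\max G_m}{\sqrt k}\to\inf_\chi Q(\xi_m,\chi),\qquad Q(\xi_m,\chi)=\frac12\Big[\xi_m'(0)\chi(0)+\int_0^1\Big(\xi_m''\chi+\frac1\chi\Big)\Big].$$

*The infimum is over continuous, positive, nonincreasing, concave $\chi$ on $[0,1]$.*

Let $\xi_m$ be the Taylor polynomials of $\xi$. The minimization follows the full replica symmetry breaking case of [14]. We give it because $\xi'(1)=\infty$.

Put $x_0=1/(2-H)$. The ratio $\xi'(x)/x$ decreases on $(0,x_0]$ and equals $\xi''(x_0)$ at $x_0$. The function $\chi_*(x)=\xi''(\max(x,x_0))^{-1/2}$ is concave and nonincreasing. Using $\chi_*+\varepsilon$ and letting $\varepsilon\to0$, we get

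$$\inf_\chi Q(\xi_m,\chi)\le Q(\xi,\chi_*)=x_0\sqrt{\xi''(x_0)}+\int_{x_0}^1\sqrt{\xi''}=\mathcal E_H .$$

Conversely, let $\lambda_m=\inf_{0<x\le x_0}\xi_m'(x)/x$, so that $\lambda_m\to\xi''(x_0)$. Since $\chi$ is positive and nonincreasing, integration by parts gives

$$\xi_m'(0)\chi(0)+\int_0^{x_0}\xi_m''\chi\ge\lambda_m\int_0^{x_0}\chi .$$

By the arithmetic-geometric mean inequality, $Q(\xi_m,\chi)\ge x_0\sqrt{\lambda_m}+\int_{x_0}^1\sqrt{\xi_m''}$. This tends to $\mathcal E_H$.

Finally, $G$ is the sum of $G_m$ and an independent centered field of variance $\xi(1)-\xi_m(1)$. Jensen's inequality, an $\varepsilon$-net and Dudley's bound give

$$0\le\frac{E\max G-E\max G_m}{\sqrt k}\le\sqrt{2(\xi(1)-\xi_m(1))\ln(3/\varepsilon)}+C\varepsilon^{H/2}.$$

Letting $k\to\infty$, then $m\to\infty$, then $\varepsilon\to0$ proves (16).

### 6.2 Replacing the noise by the Gaussian field

For the noise observations, put

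$$h_i(u)=h(e_i/\tau,u\cdot I_i),\qquad \zeta_i(u)=Eh_i(u)-h_i(u),\qquad Y(u)=\sum_{i=1}^M\zeta_i(u).$$

Symmetrization, (4) and (5) give, on the ball of radius $L$,

$$E\sup_{|u-u'|\le\varepsilon}|Y(u)-Y(u')|\le C_L\varepsilon^{p/4}W .\tag{17}$$

Fix $z>0$, and let the constants of this subsection depend on $z$. We show that

$$\frac1W\max_{|u|=z}Y(u)\to\sqrt{B\mu_{2H}}\;\mathcal E_H\,z^H\quad\text{in probability}.\tag{18}$$

The method is Lindeberg replacement in a smooth maximum, as in [16]. Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of the sphere $|u|=z$, so that $\ln|\mathcal N|\le k\ln(C/\varepsilon)$. For a large constant $b$, put $\beta=bk/W\to0$ and

$$F(x)=\beta^{-1}\ln\sum_{u\in\mathcal N}e^{\beta x(u)} .$$

Then $0\le F(x)-\max_{\mathcal N}x\le W\ln(C/\varepsilon)/b$.

We have $|h_i(u)|\le|u\cdot I_i|^p$. By (4), we also have $|h_i(u)|\le C\omega(e_i/\tau)(1+|u\cdot I_i|)^2$. Since errors and inputs are independent,

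$$E\big(|\zeta_i(u)|^2+|\zeta_i(u)|^3\big)e^{|\zeta_i(u)|}\le C\sigma^2 .\tag{19}$$

The same bound holds for independent centered Gaussian vectors $\zeta_i'$ with the covariance of $\zeta_i$.

Fix $x$, and let $\langle\cdot\rangle$ denote the average over $\mathcal N$ with weights proportional to $e^{\beta x(u)}$. For $\zeta=\zeta_i$ or $\zeta_i'$,

$$F(x+\zeta)-F(x)=\Psi(\beta)/\beta,\qquad \Psi(\lambda)=\ln\langle e^{\lambda\zeta}\rangle .$$

For $0\le\lambda\le\beta$, Jensen's inequality and Chebyshev's association inequality give

$$\frac{\langle|\zeta|^je^{\lambda\zeta}\rangle}{\langle e^{\lambda\zeta}\rangle}\le\langle|\zeta|^je^{\beta|\zeta|}\rangle\langle e^{\beta|\zeta|}\rangle\le\langle|\zeta|^je^{2\beta|\zeta|}\rangle .$$

Hence $|\Psi'|\le\langle|\zeta|e^{2\beta|\zeta|}\rangle$ and $|\Psi'''|\le8\langle|\zeta|^3e^{2\beta|\zeta|}\rangle$. Once $4\beta\le1$, (19) yields, uniformly in $x$,

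$$E[F(x+\zeta)-F(x)]=\tfrac\beta2E\big[\langle\zeta^2\rangle-\langle\zeta\rangle^2\big]+O(\beta^2\sigma^2),\qquad E[F(x+\zeta)-F(x)]^2\le C\sigma^2 .$$

The main term depends only on the covariance of $\zeta$. Let $Y'=\sum_i\zeta_i'$. Replacing the summands one at a time gives

$$|EF(Y)-EF(Y')|\le CM\beta^2\sigma^2=Cb^2k=o(W).$$

The Efron–Stein inequality gives $\operatorname{Var}F(Y)\le CM\sigma^2=o(W^2)$.

It remains to identify $Y'$. The mean $Eh_i(u)$ is constant on the sphere. By (15), with domination from (4),

$$E\big(Y'(u)-Y'(u')\big)^2=\frac{W^2}k\Big(B\mu_{2H}|u-u'|^{2H}+o(1)\Big).$$

The $o(1)$ is uniform. Indeed, rotation invariance lets us take $u,u'$ on one circle, where the functions $\|h_i(u)-h_i(u')\|_2/\sigma$ are equicontinuous by (4).

Since $\mathcal N$ is separated, this error is also uniformly small relative to the main term. We can therefore apply the Sudakov–Fernique inequality in both directions. With (16), it gives

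$$\frac1WE\max_{\mathcal N}Y'=\sqrt{B\mu_{2H}}\,\mathcal E_Hz^H+O(\varepsilon^{H/2})+o(1).$$

Take $k\to\infty$, then $b\to\infty$, then $\varepsilon\to0$, using (17). This proves (18). By (17) again, the convergence is uniform for $z$ in compact subsets of $(0,\infty)$.

### 6.3 The exact threshold

The largest gain that the noise observations offer to a wrong parameter is measured by

$$\Lambda=\sup_{u\ne0}\Big(-|u|^{-p}\sum_{i=1}^Mh_i(u)\Big).$$

Fix a large $L$, and divide the vectors $u$ into three groups.

For $|u|\ge L$, note that $r(t)\ge P(|e_1|\le t)\ge c\min(t,1)$. Apply (12) to the noise observations alone, with $q=k$. With probability tending to 1, every term in this group is negative.

For $|u|\le1/L$, write $\tau u=t_lu'$ with $t_l=2^{-l}\tau/L$, $l\ge0$ and $1/2<|u'|\le1$. Then $|u|^{-p}h_i(u)=|u'|^{-p}h(e_i/t_l,u'\cdot I_i)$, and this has nonnegative mean. So the group contributes at most $2\sup_lZ_{t_l}$. Since $\nu(\tau/L)/\nu(\tau)\to L^{-2(H-p)}$, (6) and (8) bound the expectation of this quantity by $(CL^{p-H}+o(1))W$.

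For $1/L\le|u|\le L$, the argument for (15) gives $M\,Eh_i(u)=(A|u|^2+o(1))W$ uniformly. The centered part is given by (18).

Letting $L\to\infty$, we obtain $\Lambda/W\to\mu_p\kappa_p$ in probability, where

$$\kappa_p=\frac1{\mu_p}\max_{z>0}\Big(\sqrt{B\mu_{2H}}\,\mathcal E_Hz^{H-p}-Az^{2-p}\Big)
=\frac{(2-H)A}{(H-p)\mu_p}\left(\frac{(H-p)\sqrt{B\mu_{2H}}\,\mathcal E_H}{(2-p)A}\right)^{\frac{2-p}{2-H}}.\tag{20}$$

Now add the perfect observations. With $v=u/|u|$,

$$\frac{D(a_b+\tau u)-D(a_b)}{\tau^p|u|^p}=\sum_{\text{perfect }i}|v\cdot I_i|^p+|u|^{-p}\sum_{i=1}^Mh_i(u).$$

The right side increases with $n$, so it is enough to consider $n\sim(1\pm\varepsilon)\kappa_pW$. Then $n/k\to\infty$. By (6) with all errors zero, the first sum is $n\mu_p(1+o(1))$ in probability, uniformly in $v$. Comparing it with $\Lambda$ gives the threshold.

**Theorem 4.** *Let the inputs be standard Gaussian and the errors be as in Section 5. Fix $p,\varepsilon\in(0,1)$, and let $k\to\infty$ with $k/M\to0$. With probability tending to 1:*

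- *if $n\ge(1+\varepsilon)\kappa_pM\psi_p(k/M)$, then $a_b$ is the only minimizer of $D$;*
- *if $n\le(1-\varepsilon)\kappa_pM\psi_p(k/M)$, then $a_b$ is not a minimizer of $D$.*

### 6.4 Comparison of the exponents

For uniform noise distances, $A=p/2$ and $f(0)=1/2$. Formula (20) gives the following rounded values.

| $p$ | threshold for $n/M$ |
|---|---|
| 1/4 | $0.66\,\delta^{7/10}$ |
| 1/2 | $0.20\,(\delta\ln(1/\delta))^{3/4}$ |
| 3/4 | $0.92\,\delta^{5/8}$ |

**Table 2**. Thresholds for uniform noise distances as $\delta=k/M\to0$

For each $p\ne1/2$, take $n\sim M\delta^{3/4-\varepsilon}$ with $\varepsilon>0$ small enough. With probability tending to 1, $L^{1/2}$ is exact and $L^p$ is wrong on the same data. Multiplying all errors by a constant multiplies the estimation error by that constant. So $L^p$ then loses super robustness as well as strict super robustness.

It matters that $p$ is fixed before the data are drawn. In this Gaussian model, every minimizer of $D$ fits $k$ linearly independent observations. Otherwise $D$ would be locally strictly concave along a line through it. The candidates therefore form a finite set that does not depend on $p$.

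As $p\to0$, $D(a)$ tends to the number of observations that $a$ does not fit. Almost surely, no $a\ne a_b$ fits more than $k$ of them. Hence, when $n>k$, all sufficiently small exponents are exact, with "sufficiently small" depending on the data. Taking $p=1/4$ in the example above, the set of exact exponents is disconnected with probability tending to 1.

## 7. Conclusions

Against independent symmetric unimodal noise, $L^p$ estimation needs a fraction of good observations of order $\psi_p(k/N)$. Among fixed exponents, this order is smallest exactly at $p=1/2$. With that exponent, the estimator of [1] needs no tuning, has nearly minimax error, and is matched by a descent that runs in nearly linear time.

The results concern real outputs and do not cover the adversarial directions allowed in [1]. The descent is shown to reach the threshold only up to a constant factor. The advantage of $p=1/2$ over smaller exponents grows more slowly than $(N/k)^{1/12}$, so it should be read as an asymptotic statement.

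## 8. References

[1]. *The Robustness and Super-Robustness of $L^p$ Estimation, when $p<1$*, Q. Gao, arXiv, June 2012.

[2]. *Highly sparse representations from dictionaries are unique and independent of the sparseness measure*, R. Gribonval and M. Nielsen, Appl. Comput. Harmon. Anal. 22, 2007.

[3]. *The Limits of Error Correction with $l_p$ Decoding*, M. Wang, W. Xu and A. Tang, arXiv:1006.0277.

[4]. *Does $\ell_p$-minimization outperform $\ell_1$-minimization?*, L. Zheng, A. Maleki, H. Weng, X. Wang and T. Long, arXiv:1501.03704.

[5]. *An overview of asymptotic properties of $L_p$ regression under general classes of error distributions*, P. Y. Lai and S. M. S. Lee, J. Amer. Statist. Assoc. 100, 2005.

[6]. *Learning entangled single-sample Gaussians in the subset-of-signals model*, Y. Liang and H. Yuan, COLT, 2020.

[7]. *Near-optimal mean estimation with unknown, heteroskedastic variances*, S. Compton and G. Valiant, STOC, 2024.

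[8]. *Algorithms for adaptive and heteroskedastic linear regression at the computational threshold*, S. Compton and T. Schramm, arXiv:2608.18402.

[9]. *Probability in Banach Spaces*, M. Ledoux and M. Talagrand, Springer, 1991.

[10]. *Concentration Inequalities*, S. Boucheron, G. Lugosi and P. Massart, Oxford University Press, 2013.

[11]. *Iteratively reweighted algorithms for compressive sensing*, R. Chartrand and W. Yin, ICASSP, 2008.

[12]. *On convergence rates of subgradient optimization methods*, J.-L. Goffin, Math. Programming 13, 1977.

[13]. *Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian*, Y. V. Fyodorov and H.-J. Sommers, Nuclear Physics B 764, 2007.

[14]. *Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models*, W.-K. Chen and A. Sen, Comm. Math. Phys. 350, 2017.

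[15]. *A Constructive Proof of the Spherical Parisi Formula*, B. Huang and M. Sellke, arXiv:2311.15495.

[16]. *A simple invariance theorem*, S. Chatterjee, arXiv:math/0508213.
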